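# The Minimax Rate of Heavy-tailed Sparse Regression with Adaptively Collected Data and a Hidden i.i.d. Subsample

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of forced-sampling bandits rest on a regression problem: $n$ observations are collected adaptively, and an unidentified fraction $p$ of them are fresh draws from a distribution with restricted eigenvalue $\phi$. For bounded features, an $s$-sparse parameter in $\mathbb R^d$ and errors with bounded $(1+\delta)$-th moments, Vu (2025) bounds the Huber-Lasso error by a multiple of $\sqrt s\,(p\phi)^{-1}(\log d/n)^{\theta}$, where $\theta=\delta/(1+\delta)$. We determine how far this can be improved.

The minimax $\ell_2$ error at confidence $1-e^{-z}$ is
$$\phi^{-1/2}\Big(\frac{s\log(ed/s)+z}{pn}\Big)^{\theta},$$
up to constants depending on $\delta$. This holds for all $1\le s\le d$ and $z\ge3$ once $pn\gtrsim (s/\phi)\{s\log(ed/s)+z\}$. Neither adaptivity nor hiding the subsample costs even a logarithm. For small $p$ and large, polynomially related $n$ and $d$, we give one instance on which every tuning of Huber-Lasso loses a factor $p^{-1/2}\phi^{-\theta}$, and we show that this factor is sharp.

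Our minimax estimator takes exponential time. A polynomial-time estimator attains the same rate for $s\le\sqrt d$, $z\lesssim\log d$ and $pn\gtrsim(s/\phi)^2\log d$, if the hidden features have second-moment matrix $\Sigma\succeq\phi I$ and $\|\Sigma^{-1}X\|_\infty\lesssim1/\phi$.

## 1 Introduction

A contextual bandit algorithm chooses its own data, so the observations of an arm are not i.i.d. Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020) handle this by finding an i.i.d. subsample among them, consisting of contexts at which the arm is clearly optimal. The learner cannot identify this subsample. Its relative size $p$ is small whenever the arm serves a small population.

Vu (2025, Proposition 3.1) carries this approach to sparse models with heavy-tailed rewards; Kang and Kim (2023) treat the low-dimensional case. Vu's error bound is proportional to $1/p$, and the resulting forced exploration grows as $p^{-1/\theta}$. With a moment of order $3/2$ this is $p^{-3}$. We ask how much of this cost comes from the proof, how much from the estimator, and how much from the problem.

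The table gives the answer for unit noise scale, $s\le\sqrt d$ and $z\asymp\log d\asymp\log n$, under the conditions of the propositions cited.

| | $\ell_2$ error | Ratio to minimax |
|---|---|---|
| Bound of Vu (2025) | $\dfrac{\sqrt s}{p\phi}\Big(\dfrac{\log d}{n}\Big)^{\theta}$ | $s^{1/2-\theta}p^{\theta-1}\phi^{-1/2}$ |
| Best-tuned Huber-Lasso (Propositions 3.1, 3.2) | $\dfrac1{\sqrt{p\phi}}\Big(\dfrac{s\log d}{p\phi n}\Big)^{\theta}$ | $p^{-1/2}\phi^{-\theta}$ |
| Minimax (Proposition 2.1) | $\dfrac1{\sqrt\phi}\Big(\dfrac{s\log d}{pn}\Big)^{\theta}$ | $1$ |

The upper bounds use an online learner that searches for the direction least covered by the data so far. Its predictions serve as predictable weights, which we call *instruments*. A fresh draw cannot anticipate the learner, so the instruments collect a constant fraction of the information in the hidden subsample without locating it. We then stop, because further observations could add heavy-tailed noise while adding little information.

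For i.i.d. data, the dense rate $((d+z)/n)^\theta$ is due to Sun, Zhou and Fan (2020) under sub-Gaussian designs. Tajdini et al. (2026) obtain it under fourth moments and prove a matching lower bound. This corresponds to $p=1$ and $s=d$ here. For general adaptive data, least squares pays a logarithmic factor (Lai and Wei, 1982). Self-normalized bounds for Huber regression (Huang et al., 2023), combined with the eigenvalue bound $p\phi n$, give $\sqrt{d/(p\phi)}\,n^{-\theta}$ up to logarithms. Kelner et al. (2023) study well-conditioned rows hidden in a fixed design with worst-case noise. Zhang, Wainwright and Jordan (2017) prove prediction lower bounds for penalized least squares with Gaussian noise.

Several of our tools are borrowed:

- Estimation by tests over a covering follows Le Cam (1973).
- Predictable weights appear in Deshpande et al. (2018), and coordinatewise instruments in Zhang and Zhang (2014).
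- Our trimmed sums follow Catoni (2012) and Lugosi and Mendelson (2021).
- The efficient estimators use iterative hard thresholding (Blumensath and Davies, 2009) and an approachability argument in the style of Blackwell (1956).

**Contributions and Organization.**

(a) **The minimax rate.** We prove matching bounds in $n,p,\phi,s,d$ and $z$. The sample-size condition is weaker, up to constants, than that of Vu (2025).

(b) **Efficient estimators.** When $\Sigma\succeq\phi I$ and $pn\gtrsim s^2(z+\log d)/\phi$, polynomial time suffices for the optimal dependence on $n$, $p$ and $\phi$. The further conditions in the abstract give the optimal dependence on $s$.

(c) **The limits of Huber-type estimators.** In the regime of the table we find the worst-case error of the best-tuned Huber-Lasso. For $\delta=1$, Vu's bound is sharp for that estimator. For $\delta<1$ and small $p$, unpenalized Huber regression is also polynomially suboptimal.

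Section 2 gives the model, the minimax rate and the estimators. Section 3 treats Huber and Huber-Lasso. The appendices contain the proofs.

## 2 Problem Formulation

### 2.1 Adaptive data with a hidden subsample

We observe $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ for $t\in[n]$. Each row has an unobserved label $\xi_t\in\{0,1\}$, and $(\xi_t,X_t,Y_t)$ is adapted to a filtration $(\mathcal F_t)$. Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_{t-1},\xi_t,X_t)$. The letters $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on $\delta$.

**Assumption 2.1** (Sparse model and heavy tails). We have $Y_t=X_t^{\mathrm T}\beta^*+\varepsilon_t$, where $\|X_t\|_\infty\le1$ and $S=\operatorname{supp}(\beta^*)$ has at most $s$ elements. For some $\delta\in(0,1]$, $\mathbb E_t\varepsilon_t=0$ and $\mathbb E_t|\varepsilon_t|^{1+\delta}\le\sigma^{1+\delta}$.

**Assumption 2.2** (Hidden subsample). At least $m=pn$ labels equal one, where $m$ is an integer. Given $\mathcal F_{t-1}$ and $\xi_t=1$, the vector $X_t$ has a fixed unknown law $P$ with second-moment matrix $\Sigma$.

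**Assumption 2.3** (Restricted eigenvalue). For some $\phi\in(0,1]$, $u^{\mathrm T}\Sigma u\ge\phi\|u\|_2^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$.

This is the setting of Vu (2025, Section 3), with features rescaled so that $x_{\max}=1$. We read "i.i.d. subsample" as meaning fresh draws given the past, which holds in both bandit applications there. If the number of hidden rows is random, our upper bounds hold after adding $\mathbb P(\sum_t\xi_t<m)$ to the failure probability. Some results require $\Sigma\succeq\phi I$, as in Vu's Assumption 2.4. Estimators may use $s,m,\phi,\sigma,\delta$ and $z$.

**Definition 2.1.** An instance satisfying these assumptions is *oblivious* if the labels are deterministic, the feature vectors are independent, the errors are independent of each other and of all features, and $\Sigma=\phi I$.

### 2.2 Optimal tail inequalities

Put
$$\theta=\frac{\delta}{1+\delta},\qquad L=z+\log(8d),\qquad r_*=\frac{\sigma}{\sqrt\phi}\Big(\frac{s\log(ed/s)+z}{m}\Big)^{\theta}.$$

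**Proposition 2.1.** Let $1\le s\le d$ and $z\ge3$.

(i) (Upper bound) Suppose Assumptions 2.1–2.3 hold and $m\ge C(s/\phi)\{s\log(ed/s)+z\}$. Then the estimator (2.2) satisfies $\|\widehat\beta-\beta^*\|_2\le Cr_*$ with probability at least $1-e^{-z}$.

(ii) (Lower bound) Suppose $m\ge4\{s\log(ed/s)+z\}$. Then every estimator satisfies
$$\sup\mathbb P\{\|\widehat\beta-\beta^*\|_2\ge c_\delta r_*\}\ge e^{-z},$$
where the supremum is over instances satisfying Assumptions 2.1–2.3 with $\Sigma=\phi I$. If $p\le1/8$, it may be restricted to oblivious instances whose hidden rows have Laplace errors.

**Proposition 2.2.** Suppose Assumptions 2.1 and 2.2 hold, $\Sigma\succeq\phi I$ and $z\ge1$. In each case below, with probability at least $1-e^{-z}$, the iterates (2.3) satisfy $\|\beta^{(i)}-\beta^*\|_2\le Cr+2^{-i}\|\beta^*\|_2$ for all $i$.

(i) (Coordinatewise instruments) If $m\ge Cs^2L/\phi$, one can take $r=\sigma\sqrt{s/\phi}\,(L/m)^\theta$.

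(ii) (Joint instruments) Suppose $\|\Sigma^{-1}X\|_\infty\le b/\phi$ almost surely under $P$ for a known $b\ge1$. If $m\ge Cb^4(s/\phi)^2L$, one can take $r=\sigma\phi^{-1/2}(sL/m)^\theta$.

Both procedures solve polynomially many convex programs of polynomial size, which we treat as solved exactly. For $s\le\sqrt d$ and $z\lesssim\log d$, part (ii) attains $r_*$, and so does part (i) when $\delta=1$. The lower-bound instances have $b=1$. We leave open whether polynomial time suffices for $r_*$ when $\delta<1$ and $b$ is unrestricted.

### 2.3 Online-instrument estimators

Let $\psi_\tau(x)=\operatorname{sign}(x)\min\{|x|,\tau\}$. For $K\ge1$ and $x\in\mathbb R^n$, let $T_K(x)$ be the sum of the entries of $x$ after deleting the $\lceil3K\rceil$ largest and the $\lceil3K\rceil$ smallest.

---
**Algorithm 1** Online instrument

**Input:** a compact convex set $\Gamma$ and the budget $A=\phi m/16$.

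**for** $t\in[n]$ **do**

1. Obtain $v_t\in\Gamma$ from the online learner of Lemma A.3, with the step size given in the proof of Lemma A.4.
2. Set $a_t=X_t^{\mathrm T}v_t$ if $(X_t^{\mathrm T}v_t)^2\ge\phi/8$ and $\sum_{i<t}a_i^2<A$. Otherwise set $a_t=0$.
3. Give the learner the linear loss $v\mapsto a_tX_t^{\mathrm T}v$.

---

**The minimax estimator.** Let $\bar s=\min\{2s,d\}$. For each $J\subseteq[d]$ of size $\bar s$, fix a $1/2$-net of the unit sphere of $\mathbb R^J$ with at most $5^{\bar s}$ points. For $u$ in this net and $\omega\in\{-1,0,1\}^J$, define
$$\Gamma(J,\omega,u)=\Big\{v\in\mathbb R^J:\ \|v-u\|_2\le\tfrac12,\ \sum_{j:\omega_j=0}|v_j|\le\omega^{\mathrm T}v\Big\}.\tag{2.1}$$
Let $\mathcal G$ be the family of nonempty sets of this form. Since $|\mathcal G|\le(15ed/\bar s)^{\bar s}$,
$$L_1:=z+\log(4|\mathcal G|)\le C\{s\log(ed/s)+z\}.$$
Run Algorithm 1 on each $\Gamma\in\mathcal G$, and put $T^\Gamma(\beta)=T_{L_1}\big((a_t(Y_t-X_t^{\mathrm T}\beta))_t\big)$. With $\lambda_1=10\sigma\sqrt\phi\,m^{1-\theta}L_1^\theta$, define
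$$\widehat\beta\in\operatorname{argmin}\big\{\|\beta\|_1:\ \|\beta\|_0\le s,\ T^\Gamma(\beta)\le\lambda_1\text{ for all }\Gamma\in\mathcal G\big\}.\tag{2.2}$$
Set $\widehat\beta=0$ if the program is infeasible.

**The efficient estimators.** Let $H_s$ keep the $s$ entries of largest magnitude. Starting from $\beta^{(0)}=0$, iterate
$$\beta^{(i+1)}=H_s\big(\beta^{(i)}+F(\beta^{(i)})\big),\tag{2.3}$$
with one of the following maps $F$. Return zero if $F$ is undefined.

*Coordinatewise instruments.* For each $j$, run Algorithm 1 on
$$\Gamma_j=\{v:\ v_j=1,\ \|v_{-j}\|_1\le16s\}\tag{2.4}$$
to obtain $(a_{tj})_t$. Put $D_j=\sum_ta_{tj}X_{tj}$ and $F_j(\beta)=T_L\big((a_{tj}(Y_t-X_t^{\mathrm T}\beta))_t\big)/D_j$.

*Joint instruments.* With entrywise matrix norms, let $\mathcal W$ be the set of pairs $W=(\Lambda,U)$ of $d\times d$ matrices satisfying
$$\|\Lambda\|_1\le64s,\qquad U\succeq0,\qquad \operatorname{tr}U\le1,\qquad \|U\|_1\le2s.$$
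Define
$$f_t(W,a)=\langle\Lambda,aX_t^{\mathrm T}-I\rangle+\phi\,a^{\mathrm T}Ua .$$
An online learner holds $W_t\in\mathcal W$. Let $a_t$ minimize $f_t(W_t,a)$ over $\|a\|_\infty\le b/\phi$. *Accept* row $t$ if this minimum is at most $2$ and fewer than $N=\lfloor m/8\rfloor$ rows have been accepted. In that case give the learner the linear loss $-f_t(\cdot,a_t)$. Otherwise reset $a_t=0$ and leave the learner unchanged.

Let $\tau_0=\sigma(N/(sL))^{1-\theta}$ and $k_0=\lceil3sL\rceil$. Let $\tau(\beta)$ be the larger of $\tau_0$ and the $(k_0+1)$-th largest of the values $|Y_t-X_t^{\mathrm T}\beta|$ over accepted rows. Put
$$F_j(\beta)=N^{-1}T_L\big((a_{tj}\,\psi_{\tau(\beta)}(Y_t-X_t^{\mathrm T}\beta))_t\big).$$

## 3 Analysis of the Huber and Huber-Lasso Estimators

Let $\ell_\tau$ be the Huber loss, so that $\ell_\tau'=\psi_\tau$, and let
$$\widehat\beta(\tau,\lambda)\in\operatorname*{argmin}_\beta\ \sum_{t=1}^n\ell_\tau(Y_t-X_t^{\mathrm T}\beta)+\lambda\|\beta\|_1 .$$
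The case $\tau=\infty$ is the Lasso, and $\lambda=0$ is Huber regression. The next bounds hold simultaneously for all tunings, so they cover cross-validation and oracle tuning.

**Proposition 3.1.** Let $\phi\le1/3$ and $p\le p_0$, where $p_0>0$ is an absolute constant.

(i) (Huber-Lasso) Suppose $s\ge2$ and $d_0:=\min\{d,n\}\ge s^{3/2}(p\phi)^{-3}$. There is an oblivious instance on which, with probability at least $0.9$, every minimizer for every $\tau\in(0,\infty]$ and $\lambda\ge0$ satisfies
$$\|\widehat\beta(\tau,\lambda)-\beta^*\|_2\ge\frac{c\,\sigma}{\sqrt{p\phi}}\Big(\frac{s\log d_0}{p\phi n}\Big)^\theta .$$
The same holds if each penalty term is weighted by the Euclidean norm of its column.

(ii) (Huber) Suppose $s=d\ge2$ and $m\ge Cd$. There is an oblivious instance on which, with probability at least $0.9$, every minimizer for every $\tau\in(0,\infty]$ satisfies
$$\|\widehat\beta(\tau,0)-\beta^*\|_2\ge c\,\sigma(p\phi)^{-1/2}(d/n)^\theta .$$

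At constant confidence, the bound in (ii) exceeds $r_*$ by a factor of order $p^{\theta-1/2}$. This factor disappears when the variance is finite. The bound in (i) is attained when $z\lesssim\log d\lesssim\log n$:

**Proposition 3.2.** Suppose Assumptions 2.1 and 2.2 hold, $\Sigma\succeq\phi I$, $z\ge1$ and
$$m\ge CL\{(s/\phi)^2+(s/\phi)^{3/2}p^{-1/2}\}.$$
There are deterministic $\tau,\lambda$ such that, with probability at least $1-e^{-z}$,
$$\|\widehat\beta(\tau,\lambda)-\beta^*\|_2\le\frac{C\sigma}{\sqrt{p\phi}}\Big(\frac{sL}{p\phi n}\Big)^\theta .$$

**Consequence for forced sampling.** In Vu (2025), an optimal arm has a region of probability at least $p_*$ on which it wins by a margin $h$ and the contexts satisfy $\Sigma\succeq\phi I$. Its forced-sample estimator must have $\ell_1$ error at most $h/4$ with probability $1-5t^{-4}$. Inequality (B.5) there asks for at least order $(\sigma s/(hp_*\phi))^{1/\theta}\log t$ forced pulls.

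Among $n$ forced pulls, at least $p_*n/2$ fall in that region except with probability $e^{-p_*n/8}$. Apply Proposition 2.1(i) with $z=4\log t$, $t\ge3$, and use $\|\widehat\beta-\beta^*\|_1\le\sqrt{2s}\,\|\widehat\beta-\beta^*\|_2$. It suffices that
$$n\ge\frac{C_\delta}{p_*}\{s\log(ed/s)+\log t\}\max\Big\{\frac s\phi,\Big(\frac{\sigma^2s}{\phi h^2}\Big)^{1/(2\theta)}\Big\}.$$
The requirement is therefore linear in $1/p_*$ for every $\delta$. This is an estimation guarantee, and we claim no regret bound.

## A Technical Lemmas

**Lemma A.1.** Let $Z_t\in[0,V]$ be adapted, with $\mathbb E(Z_t\mid\mathcal F_{t-1},\xi_t)\ge\mu\xi_t$. Then
$$\mathbb P\Big(\sum_tZ_t\le\mu m/2,\ \sum_t\xi_t\ge m\Big)\le e^{-\mu m/(8V)}.$$

*Proof.* Since $e^{-x}\le1-5x/8$ on $[0,1]$, the process $\exp\{\sum_{i\le t}(5\mu\xi_i/8-Z_i)/V\}$ is a supermartingale. Apply Markov's inequality. □

**Lemma A.2.** Let $K\ge1$ and $n>2\lceil3K\rceil$.

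(i) For all $x,y\in\mathbb R^n$, $|T_K(x+y)-T_K(x)-\sum_ty_t|\le4\sqrt K\|y\|_2$.

(ii) Let $Z_t$ be adapted, let $\alpha\in(1,2]$, and suppose $\sum_t\mathbb E_t|Z_t|^\alpha\le K\gamma^\alpha$ almost surely. With probability at least $1-3e^{-K}$, at most $3K$ of the $|Z_t|$ exceed $\gamma$, and $|T_K(Z)-\sum_t\mathbb E_tZ_t|\le10K\gamma$.

*Proof of Part (i).* Let $k=\lceil3K\rceil\le4K$, and let $h(x)$ be the sum of the $k$ largest entries of $x$. Then $T_K(x)=\sum_tx_t-h(x)+h(-x)$. The function $h$ is a maximum of linear functions with Euclidean Lipschitz constant $\sqrt k$, which gives the claim.

*Proof of Part (ii).* Checking the cases $|x|\le1$, $x>1$ and $x<-1$ gives $e^{\psi_1(x)}\le1+x+|x|^\alpha$. Hence
$$\mathbb E_te^{\pm\psi_\gamma(Z_t)/\gamma}\le\exp\{\pm\mathbb E_tZ_t/\gamma+\mathbb E_t|Z_t/\gamma|^\alpha\}.$$
Also $\mathbb E_te^{\mathbb 1(|Z_t|>\gamma)}\le\exp\{2\mathbb E_t|Z_t/\gamma|^\alpha\}$. Apply Markov's inequality to the three resulting supermartingales. With the stated probability, we get the bound on the count and $|\sum_t\psi_\gamma(Z_t)-\sum_t\mathbb E_tZ_t|\le2K\gamma$.

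On this event clipping at $\gamma$ changes only deleted entries. So $T_K(Z)=T_K(\psi_\gamma(Z))$, which is within $2k\gamma\le8K\gamma$ of $\sum_t\psi_\gamma(Z_t)$. □

**Lemma A.3** (Online linear optimization; see Shalev-Shwartz, 2012, Section 2). Let $\Gamma\subset\mathbb R^D$ be compact and convex, and let $\eta>0$. Follow-the-regularized-leader chooses $v_t\in\Gamma$ from $g_1,\dots,g_{t-1}$ so that, for every sequence $(g_t)$ and every $v\in\Gamma$,
$$\sum_t\langle g_t,v_t-v\rangle\le H/\eta+\eta\sum_t\|g_t\|_*^2 .$$
If $\Gamma$ lies in an $\ell_2$-ball of radius $R$, one can take $H=R^2$ and $\|\cdot\|_*=\|\cdot\|_2$. If it lies in an $\ell_1$-ball of radius $R$, one can take $H=3R^2\log(eD)$ and $\|\cdot\|_*=\|\cdot\|_\infty$.

The second case uses the squared $\ell_r$-norm as regularizer, with conjugate exponent $2\log(eD)$.

**Lemma A.4.** Run Algorithm 1 on a set (2.1), with $V=s$ and $K\ge1$, or on a set (2.4), with $V=s^2$ and $K\ge\log(ed)$. Suppose $\phi m\ge CVK$.

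(i) We always have $\sum_ta_t^2\le2A$. With probability at least $1-3e^{-K}$,
$$|T_K((a_t\varepsilon_t)_t)|\le10\sigma\sqrt\phi\,m^{1-\theta}K^\theta .$$

(ii) Suppose $v^{\mathrm T}\Sigma v\ge\phi/4$ on $\Gamma$. With probability at least $1-e^{-K}$, $\sum_ta_tX_t^{\mathrm T}v\ge A/4$ for all $v\in\Gamma$.

*Proof of Part (i).* In both cases $(X_t^{\mathrm T}v)^2\le289V\le A$ on $\Gamma$, so the stopping rule gives $\sum_ta_t^2\le2A=\phi m/8$. Every nonzero $a_t$ has $a_t^2\ge\phi/8$. Therefore
$$\sum_t|a_t|^{1+\delta}\le(\phi/8)^{(\delta-1)/2}\sum_ta_t^2\le m\phi^{(1+\delta)/2}.$$
Since $a_t$ depends only on $X_1,\dots,X_t$, Lemma A.2(ii) applies with $\alpha=1+\delta$ and $\gamma=\sigma\sqrt\phi\,(m/K)^{1-\theta}$.

*Proof of Part (ii).* Let $Z_t=(X_t^{\mathrm T}v_t)^2\,\mathbb 1\{(X_t^{\mathrm T}v_t)^2\ge\phi/8\}$. As $v_t$ is $\mathcal F_{t-1}$-measurable, $Z_t$ has conditional mean at least $\phi/4-\phi/8$ on hidden rows. By Lemma A.1, $\sum_tZ_t>A$ with probability at least $1-e^{-K}$. Until the budget is spent we have $a_t^2=Z_t$, so on this event $\sum_ta_t^2\ge A$.

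Take $\eta=1/(4s)$ with the $\ell_2$ geometry on $\mathbb R^J$ for (2.1), and $\eta=1/2$ with the $\ell_1$ geometry for (2.4). Then $\eta\|g_t\|_*^2\le a_t^2/2$ and $H/\eta\le1536VK\le A/4$. Since $a_tX_t^{\mathrm T}v_t=a_t^2$, Lemma A.3 gives
$$\sum_ta_tX_t^{\mathrm T}v\ge\tfrac12\sum_ta_t^2-A/4\ge A/4.\qquad\square$$

## B Proofs of Main Results

### B.1 Proof of Proposition 2.1

*Proof of Part (i).* Suppose $\operatorname{supp}(\omega)=S$. Then each $v\in\Gamma(J,\omega,u)$ satisfies $\|v_{S^c}\|_1\le\|v_S\|_1$ and $\|v\|_2\ge1/2$, so $v^{\mathrm T}\Sigma v\ge\phi/4$.

Take $K=L_1$ in Lemma A.4. With probability at least $1-4|\mathcal G|e^{-L_1}=1-e^{-z}$, its first conclusion holds for every $\Gamma\in\mathcal G$, and its second holds whenever $\operatorname{supp}(\omega)=S$. We work on this event.

We have $|T^\Gamma(\beta^*)|\le\lambda_1$ for all $\Gamma$, so $\beta^*$ is feasible and $\|\widehat\beta\|_1\le\|\beta^*\|_1$. If $\widehat\beta\ne\beta^*$, write $\beta^*-\widehat\beta=\rho v$ with $\rho>0$ and $\|v\|_2=1$. Then $\|v_{S^c}\|_1\le\|v_S\|_1$.

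Choose $J\supseteq S\cup\operatorname{supp}(\widehat\beta)$ of size $\bar s$. Choose $\omega$ with support $S$ and $\omega_jv_j=|v_j|$ on $S$, and choose a net point $u$ within $1/2$ of $v$. Then $v\in\Gamma=\Gamma(J,\omega,u)$. By Lemma A.2(i) and $|X_t^{\mathrm T}v|\le\sqrt{2s}$,
$$2\lambda_1\ge T^\Gamma(\widehat\beta)-T^\Gamma(\beta^*)\ge\rho\Big\{\sum_ta_tX_t^{\mathrm T}v-8\sqrt{sL_1A}\Big\}\ge\frac{\rho A}{8}.$$
The last step uses $A\ge4096sL_1$. Thus $\rho\le16\lambda_1/A=2560\,\sigma\phi^{-1/2}(L_1/m)^\theta$.

*Proof of Part (ii).* By rescaling the responses, we may take $\sigma=19$. Let $\mathrm{Lap}_\mu$ have density $e^{-|y-\mu|}/2$, and fix $q\in(0,1/4]$. For $|\mu|>1/2$ put $M_\mu=\mathrm{Lap}_\mu$. For $|\mu|\le1/2$ put
$$q_\mu=\max\{q,|\mu|^{1/\theta}\}\le\tfrac14,\qquad\tau_\mu=q_\mu^{\theta-1},\qquad M_\mu=(1-q_\mu)\mathrm{Lap}_0+q_\mu N(\mu/q_\mu,\tau_\mu^2).$$
These laws have three properties.

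*Moments.* The mean of $M_\mu$ is $\mu$. For $|\mu|\le1/2$, we have $|\mu|/q_\mu\le\tau_\mu$ and $q_\mu\tau_\mu^{1+\delta}=1$. So the absolute $(1+\delta)$-th moment is at most $2+\mathbb E(1+|N(0,1)|)^2\le6$. In all cases the central moment is at most $14$.

*Decomposition.* Since $\frac34e^{-1/2}\ge\frac14$, we have $M_\mu\ge\frac14\mathrm{Lap}_\mu$. Thus $M_\mu=\frac14\mathrm{Lap}_\mu+\frac34M_\mu'$, where the probability law $M'_\mu$ has mean $\mu$ and central $(1+\delta)$-th moment at most $19$.

*Divergence.* With $u=|\mu|/q^\theta$,
$$\mathrm{KL}(M_\mu\|M_0)\le C_\delta\,q(1+u)^{2+1/\theta}.\tag{B.1}$$
For $|\mu|\le1/2$, reveal the mixture component. The divergence is then at most
$$q_\mu\log\frac{q_\mu}q+q_\mu\Big\{\log\frac{q^{\theta-1}}{\tau_\mu}+\frac{\mu^2}{2q_\mu^2q^{2\theta-2}}\Big\}\le q_\mu\Big\{2\log\frac{q_\mu}q+\frac{u^2}2\Big\},$$
and $q_\mu/q=\max\{1,u^{1/\theta}\}$. For $|\mu|>1/2$, use $M_0\ge(1-q)\mathrm{Lap}_0$ to get the bound $2q+|\mu|\le2q+q(2u)^{1/\theta}$. This proves (B.1).

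Let $n'=8m$ if $p\le1/8$, and $n'=m$ otherwise. The first $n'$ rows are independent, with independent uniform entries $\pm\sqrt\phi$ and $Y_t\mid X_t\sim M_{X_t^{\mathrm T}\beta}$. All other rows are zero. Call the law of the data $\mathbb P_\beta$, and put $r=q^\theta/\sqrt\phi$. For every unit vector $v$, (B.1) and Khintchine's inequality give
$$\mathrm{KL}(\mathbb P_{rv}\|\mathbb P_0)\le C_\delta mq .$$

There is a $1/2$-separated set $\mathcal V$ of $s$-sparse unit vectors with $\log|\mathcal V|\ge cs\log(ed/s)$. This follows from the sparse Varshamov–Gilbert bound when $s\le d/8$, and from a packing of the sphere in $\mathbb R^s$ otherwise. Choose $q=c_\delta\{s\log(ed/s)+z\}/m$ so that the divergence is at most $\frac14\max\{\log|\mathcal V|,z\}$.

If $\log|\mathcal V|\ge z$, Fano's inequality gives a parameter $\beta\in r\mathcal V$ with $\mathbb P_\beta(\|\widehat\beta-\beta\|_2\ge r/4)\ge1/2$. Otherwise the Bretagnolle–Huber inequality for $0$ and $rv$ gives a parameter for which this probability is at least $e^{-z/4}/4$. Both bounds are at least $2e^{-z}$, and $r/4\ge c_\delta r_*$.

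If $p>1/8$, label the first $m$ rows as hidden, and the proof is complete. If $p\le1/8$, use the decomposition to generate each response, and label a row as hidden when its $\mathrm{Lap}_\mu$ component is chosen. Fewer than $m$ rows are hidden with probability at most $e^{-m/4}\le e^{-z}$. Outside this event, conditioning on the labels and on the features of the non-hidden rows produces an oblivious instance. Averaging over this conditioning proves the claim. □

### B.2 Proof of Proposition 2.2

Let $\|w\|_{(2s)}$ be the largest Euclidean norm of at most $2s$ entries of $w$. It suffices to show that, for all $s$-sparse $\beta$ and with $\Delta=\beta^*-\beta$,
$$\|F(\beta^*)\|_{(2s)}\le Cr,\qquad\|F(\beta)-F(\beta^*)-\Delta\|_{(2s)}\le\tfrac14\|\Delta\|_2.\tag{B.2}$$
Indeed, $H_s(w)$ is a best $s$-sparse approximation to the restriction of $w$ to $S\cup\operatorname{supp}H_s(w)$. Hence $\|H_s(w)-\beta^*\|_2\le2\|w-\beta^*\|_{(2s)}$, and (B.2) gives
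$$\|\beta^{(i+1)}-\beta^*\|_2\le2Cr+\tfrac12\|\beta^{(i)}-\beta^*\|_2 .$$
Below we use $|X_t^{\mathrm T}\Delta|\le\|\Delta\|_1\le\sqrt{2s}\|\Delta\|_2$.

*Proof of Part (i).* We have $v^{\mathrm T}\Sigma v\ge\phi$ on $\Gamma_j$. So both conclusions of Lemma A.4, with $K=L$, hold for all $j$ with probability at least $1-4de^{-L}$. Minimizing over $v\in\Gamma_j$ in the second gives
$$D_j-16s\max_{k\ne j}\Big|\sum_ta_{tj}X_{tk}\Big|\ge A/4 .$$
In particular $D_j\ge A/4$, so $|F_j(\beta^*)|\le C\sigma\phi^{-1/2}(L/m)^\theta$. By Lemma A.2(i),
$$|F_j(\beta)-F_j(\beta^*)-\Delta_j|\le\Big\{\frac1{16s}+16\sqrt{\frac{2L}{A}}\Big\}\|\Delta\|_1\le\frac{\|\Delta\|_1}{8s}.$$
These two bounds imply (B.2).

*Proof of Part (ii).* Take $\sigma=1$.

*Step 1: the instruments.* The gradient of $f_t(\cdot,a_t)$ has entries bounded by $G=2b^2/\phi$, and $\mathcal W$ lies in an $\ell_1$-ball of radius $66s$. With $\eta=\sqrt{H/N}/G$, Lemma A.3 bounds the regret by $CsG\sqrt{N\log(ed)}\le N$. Writing $\sum'$ for sums over accepted rows,
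$$0\le\max_{W\in\mathcal W}{\sum}'f_t(W,a_t)\le{\sum}'f_t(W_t,a_t)+N\le3N.\tag{B.3}$$

Let $Z_t=(2-\min_af_t(W_t,a))_+\le68sG$. On a hidden row, $a=\Sigma^{-1}X_t$ is admissible, and its conditional expected value of $f_t$ is $\phi\operatorname{tr}(U_t\Sigma^{-1})\le1$. Lemma A.1 therefore gives $\sum_tZ_t>m/2$ with probability at least $1-e^{-L}$.

If fewer than $N$ rows were accepted, (B.3) would give $\sum_tZ_t=\sum'\{2-f_t(W_t,a_t)\}\le3N<m/2$. So on this event exactly $N$ rows are accepted. Taking $W=(\Lambda,0)$ and $W=(0,uu^{\mathrm T})$ in (B.3) gives
$$\Big\|{\sum}'a_tX_t^{\mathrm T}-NI\Big\|_\infty\le\frac{3N}{64s},\qquad{\sum}'(u^{\mathrm T}a_t)^2\le\frac{3N}\phi\tag{B.4}$$
for all $2s$-sparse unit vectors $u$. The second bound holds on every sample path. By Cauchy–Schwarz, it implies
$$\Big\|{\sum}'a_tw_t\Big\|_{(2s)}\le\Big(\frac{3N}\phi{\sum}'w_t^2\Big)^{1/2}\quad\text{for all real }(w_t).\tag{B.5}$$

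*Step 2: the value at $\beta^*$.* Apply Lemma A.2(ii) to the accepted errors, with $K=sL$, $\alpha=1+\delta$ and $\gamma=\tau_0$. At most $k_0$ of them exceed $\tau_0$ in magnitude, so $\tau(\beta^*)=\tau_0$.

Let $\mu_t=\mathbb E_t\psi_{\tau_0}(\varepsilon_t)$. Then $|\mu_t|\le\tau_0^{-\delta}$ and $\mathbb E_t\psi_{\tau_0}^2(\varepsilon_t)\le\tau_0^{1-\delta}$. Apply Lemma A.2(ii) to $a_{tj}\psi_{\tau_0}(\varepsilon_t)$ for each $j$, with $K=L$ and $\alpha=2$:
$$\Big|NF_j(\beta^*)-{\sum}'a_{tj}\mu_t\Big|\le C\sqrt{LN\tau_0^{1-\delta}/\phi}=CN\tau_0^{-\delta}/\sqrt{s\phi}.$$
Together with (B.5), this gives $\|F(\beta^*)\|_{(2s)}\le C\tau_0^{-\delta}/\sqrt\phi\le Cr$. The total failure probability is at most $(3d+4)e^{-L}\le e^{-z}$.

*Step 3: contraction.* Order statistics are $1$-Lipschitz in the maximum norm, and so is $(\tau,x)\mapsto\psi_\tau(x)$. Hence
$$h_t=\psi_{\tau(\beta)}(\varepsilon_t+X_t^{\mathrm T}\Delta)-\psi_{\tau_0}(\varepsilon_t)$$
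satisfies $|h_t|\le\|\Delta\|_1$. It equals $X_t^{\mathrm T}\Delta$ on all but at most $2k_0$ accepted rows. By Lemma A.2(i),
$$N\{F(\beta)-F(\beta^*)\}={\sum}'a_tX_t^{\mathrm T}\Delta+{\sum}'a_t(h_t-X_t^{\mathrm T}\Delta)+e,$$
where $\|e\|_\infty\le4\sqrt{3LN/\phi}\,\|\Delta\|_1$.

By (B.4), the first term is within $N\|\Delta\|_2/8$ of $N\Delta$ in $\|\cdot\|_{(2s)}$. By (B.5) and the bound on $e$, the other two have total norm at most $Cs\sqrt{LN/\phi}\,\|\Delta\|_2\le N\|\Delta\|_2/8$. This proves (B.2). □

### B.3 Proof of Proposition 3.1

*Proof of Part (i).* Take $\sigma=1$. Put $\kappa=p\phi$, $n_1=\lfloor n/4\rfloor$ and
$$q=\frac{s\log d_0}{2000^2\,\kappa n},\qquad M=\frac{q^{\theta-1}}2,\qquad\mu=qM,\qquad\rho=\frac{c_1\mu}{\sqrt\kappa},$$
where $c_1\le1/2$ is a small absolute constant. Then $\rho$ has the claimed order. For small $p_0$, the hypothesis makes $d_0$ large and gives $s\le d_0/2$ and $\kappa n\ge s\log d_0$. In particular $q\le1/16$ and $m\ge s$.

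*The instance.* Split $[d]$ into a block $S$ of size $s$, a block $J$ of size $\lfloor d_0/2\rfloor$, and the remainder. Let $v=\mathbf 1_S/\sqrt s$ and $\beta^*=4\rho v$. Use four groups of independent rows, and fill the rest with zero rows.

1. Each of $m$ hidden rows picks one of the three blocks uniformly. It has independent entries $\pm\sqrt{3\phi}$ there and zeros elsewhere. Its error is zero.
2. There are $n_1$ rows with $X_t=\sqrt\kappa\,v$ and $\varepsilon_t=MB_t-\mu$, where $B_t\sim\mathrm{Bernoulli}(q)$.
3. There are $n_1$ rows with independent entries $\pm1$ on $J$ and zeros elsewhere. Their errors equal $\pm M$ with probability $q/2$ each, and are zero otherwise.
4. There are $n_1$ rows with zero error, all equal to a vector supported on $S$ and orthogonal to $v$, whose entries on $S$ have magnitude in $[1/2,1]$.

All random signs are uniform. The instance is oblivious, and its errors have $(1+\delta)$-th moment at most one.

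The columns in $S\cup J$ have norms within a factor $5$ of one another. It therefore suffices to treat penalties $\sum_j\lambda_j|\beta_j|$ with $\lambda_j\in[\lambda,5\lambda]$ on $S\cup J$. Put $G(\beta)=\sum_tX_t\psi_\tau(Y_t-X_t^{\mathrm T}\beta)$. A minimizer satisfies $|G_j(\widehat\beta)|\le\lambda_j$, with $G_j(\widehat\beta)=\lambda_j$ when $\widehat\beta_j>0$.

*The good event.* Call a row an outlier if $B_t=1$ in group 2, or if $\varepsilon_t\ne0$ in group 3. With probability at least $0.9$, the following hold for an absolute constant $C_0\ge1$.

- (a) The hidden rows restricted to $S$ have operator norm at most $C_0\sqrt{\phi m}$. The whole design restricted to $J$ has operator norm at most $C_0\sqrt n$.
- (b) Each of groups 2 and 3 has between $qn_1/2$ and $2qn_1$ outliers.
- (c) At least $d_0^{2/3}$ columns $j\in J$ satisfy $\sum_{t\in\text{group }3}X_{tj}\operatorname{sign}(\varepsilon_t)\ge\sqrt{qn\log d_0}/40$.

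For (a), a $k\times l$ matrix of independent signs has expected operator norm at most $C(\sqrt k+\sqrt l)$. For (b), use Chernoff's bound, noting that $qn_1\ge2\log d_0$ for small $p_0$.

For (c), condition on the errors and split the $k$ outliers of group 3 into $h=\lfloor\log d_0/10\rfloor$ batches of size at least $k/(2h)$. By the Paley–Zygmund inequality and symmetry, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $3/32$. So a column sum is at least $\sqrt{kh/8}\ge\sqrt{qn\log d_0}/40$ with probability at least $(3/32)^h\ge d_0^{-1/4}$. The columns are conditionally independent, and Chernoff's bound gives (c).

This event does not depend on the tuning. On it, suppose that some minimizer has $\|\widehat\beta-\beta^*\|_2\le\rho$.

*Step 1: $\tau$ must be large and $\lambda$ small.* At most $s/16$ coordinates in $S$ have $\widehat\beta_j\le0$. Hence $v^{\mathrm T}G(\widehat\beta)\ge\lambda\sqrt s/2$. Only groups 1 and 2 contribute to this quantity. By (a), the contribution of group 1 is at most
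$$C_0\sqrt{\phi m}\,\min\{C_0\sqrt{\phi m}\,\rho,\ \tau\sqrt m\}\le C_0^2\sqrt\kappa\,n\min\{c_1\mu,\sqrt p\,\tau\}\le\tfrac14\sqrt\kappa\,n_1\min\{\tau,\mu/2\},$$
once $c_1$ and $p_0$ are small.

In group 2, the outliers have residual at most $M$. The other rows, at least $7n_1/8$ of them, have residual at most $-\mu/2$. Therefore
$$0\le\frac{\lambda\sqrt s}2\le\sqrt\kappa\,n_1\Big[2q\min\{\tau,M\}-\tfrac58\min\{\tau,\mu/2\}\Big].\tag{B.6}$$
If $\tau\le M/8$, then $2q\tau\le\frac12\min\{\tau,\mu/2\}$ and the right side is negative. So $\tau>M/8$. Inequality (B.6) also gives
$$\lambda\le\bar\lambda:=n\mu\sqrt{\kappa/s}=M\sqrt{qn\log d_0}/2000 .$$

*Step 2: such a tuning fits the noise.* For each column in (c),
$$G_j(\beta^*)\ge\min\{\tau,M\}\sqrt{qn\log d_0}/40\ge6\bar\lambda,\qquad|G_j(\widehat\beta)|\le5\bar\lambda .$$
Every row that meets $J$ is supported in $J$, and $\psi_\tau$ is $1$-Lipschitz. By (a),
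$$d_0^{1/3}\bar\lambda\le\|G_J(\beta^*)-G_J(\widehat\beta)\|_2\le C_0^2n\rho .$$
This says $d_0^{1/3}\le C_0^2c_1\sqrt s/\kappa$, which contradicts the hypothesis when $c_1<C_0^{-2}$.

*Proof of Part (ii).* Use the same construction with $S=\{1\}$, $J=\{2,\dots,d\}$, $v=e_1$ and $q=C_1d/n$, where $C_1$ is a large absolute constant. Omit group 4, and multiply the features of group 3 by $\sqrt\kappa$.

With probability at least $0.9$, the first bound in (a) holds, (b) holds, the design on $J$ has squared operator norm at most $C\kappa n$, and at least half of the columns in $J$ satisfy
$$\Big|\sum_{t\in\text{group }3}X_{tj}\operatorname{sign}(\varepsilon_t)\Big|\ge c\sqrt{\kappa qn}.$$
The last statement follows from Markov's inequality, since a sum of $k$ signs lies in $[-x\sqrt k,x\sqrt k]$ with probability at most $C(x+k^{-1/2})$.

Suppose a minimizer has error at most $\rho$. Step 1 with $\lambda=0$ gives $\tau>M/8$. Since $G(\widehat\beta)=0$,
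$$C\kappa n\rho\ge\|G_J(\beta^*)\|_2\ge cM\sqrt{\kappa qnd}.$$
Thus $\rho\ge c\mu/\sqrt{C_1\kappa}$, which is false for small $c_1$. □

### B.4 Proof of Proposition 3.2

Take $\sigma=1$ and set
$$K=\frac{\phi m}4,\qquad\tau=\Big(\frac K{sL}\Big)^{1-\theta},\qquad\rho=\tau^{-\delta}\sqrt{\frac nK},\qquad\lambda=\frac{8K\rho}{\sqrt s}=8\sqrt{n\tau^{1-\delta}L}.$$
Then $\rho$ has the claimed order. The sample-size condition gives $\tau^{1+\delta}\ge8$ and $\rho\sqrt s\le\tau/700$.

Let $I_t=\mathbb 1(|\varepsilon_t|\le\tau/2)$, so that $\mathbb E_tI_t\ge1/2$. We place the truncation bias on the rows where the loss is quadratic, by writing
$$\psi_\tau(\varepsilon_t)=\zeta_t+b_tI_t,\qquad b_t=\mathbb E_t\psi_\tau(\varepsilon_t)/\mathbb E_tI_t .$$
Then $|b_t|\le2\tau^{-\delta}$, $\mathbb E_t\zeta_t=0$, $|\zeta_t|\le2\tau$ and $\mathbb E_t\zeta_t^2\le3\tau^{1-\delta}$. Since $\tau L\le\sqrt{n\tau^{1-\delta}L}$, Freedman's inequality gives $\|\sum_t\zeta_tX_t\|_\infty\le\lambda/2$ with probability at least $1-2de^{-L}$.

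Put $Q(\Delta)=\sum_tI_t(X_t^{\mathrm T}\Delta)^2$. On a hidden row, $I_tX_tX_t^{\mathrm T}$ has conditional mean at least $\phi I/2$. Apply Azuma's inequality entrywise to the first $m$ hidden rows. With probability at least $1-e^{-L}$, for all $\Delta$,
$$Q(\Delta)\ge\tfrac12\phi m\|\Delta\|_2^2-C\sqrt{mL}\,\|\Delta\|_1^2 .$$
In particular $Q(\Delta)\ge K\|\Delta\|_2^2$ whenever $\|\Delta\|_1\le5\sqrt s\|\Delta\|_2$.

On these events, consider any $\Delta$ with $\|\Delta\|_1\le\tau/2$ for which the objective at $\beta^*+\Delta$ is no larger than at $\beta^*$. The loss is convex on every row and exactly quadratic along this segment when $I_t=1$. So it increases by at least $Q(\Delta)/2-\sum_t\psi_\tau(\varepsilon_t)X_t^{\mathrm T}\Delta$. Moreover,
$$\sum_t\psi_\tau(\varepsilon_t)X_t^{\mathrm T}\Delta\le\frac\lambda2\|\Delta\|_1+\frac{Q(\Delta)}4+\sum_tb_t^2,\qquad\sum_tb_t^2\le4K\rho^2 .$$
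The penalty increases by at least $\lambda(\|\Delta\|_1-2\sqrt s\|\Delta\|_2)$. Combining these bounds,
$$\frac{Q(\Delta)}4+\frac{4K\rho}{\sqrt s}\|\Delta\|_1\le4K\rho^2+16K\rho\|\Delta\|_2 .$$
Thus $\|\Delta\|_1\le\sqrt s(\rho+4\|\Delta\|_2)$. If $\|\Delta\|_2\ge\rho$, the lower bound on $Q$ applies and gives $\|\Delta\|_2\le80\rho$. In every case, therefore,
$$\|\Delta\|_2\le80\rho,\qquad\|\Delta\|_1\le321\sqrt s\,\rho<\tau/2 .$$
If a minimizer were at $\ell_1$-distance more than $\tau/2$ from $\beta^*$, convexity would give such a $\Delta$ with $\|\Delta\|_1=\tau/2$. This is impossible, so every minimizer has error at most $80\rho$. □
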